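\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\WW}{\mathbb W_1}
\newcommand{\DD}{\mathbb D_N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\bz}{\mathbf z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\supp}{\operatorname{supp}}

\title{Minimax Few-Shot Rates for In-Context Learning\\
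with Wasserstein--Lipschitz Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning (ICL) can be modeled as prediction from the empirical
measure of a prompt. In this model, Liu, Xie, Tan, Zeng and Zhu (2026) proved
that masked and autoregressive pretraining on $T$ tasks with $N$ examples each
have $k$-shot excess risk $O(T^{-1/s}+N^{-1/d}+k^{-1/d})$ over any
Wasserstein--Lipschitz predictor class. Here $s$ is the dimension of the task
population and $d$ is the dimension of an example. Under the same hypotheses,
we construct a learner with values in the same class whose excess risk is
\[
O\bigl(T^{-1/s}+(TN)^{-1/(s+d)}\bigr)\qquad\text{for all }k<N,
\]
provided that $d\ge5$ and $N\ge\log^5(eT)$. For $d\ge4$ and every $N\ge2$, this
rate holds up to a factor $\sqrt{\log(eT)}$. We prove a matching minimax lower
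bound for all $k\ge\lceil s\rceil+1$. We also show that the change of learner is
necessary: unless $T$ is exponential in $N$, the term $k^{-1/d}$ cannot be
removed for either of the two standard objectives. The new learner does not
need to know $s$, and it adapts to unknown low-dimensional supports. For $d=3$
it improves the earlier bound, but a gap to the lower bound remains.
\end{abstract}

\section{Introduction}

A pretrained language model can often solve a new problem after reading a few
solved instances, with its weights held fixed \citep{brown2020}. This ability is
called \emph{in-context learning} (ICL). Three sample sizes govern its
statistical behavior: the number $T$ of pretraining tasks, the number $N$ of
examples per task, and the number $k$ of examples in the test prompt.

Generalization bounds for ICL have been derived from algorithmic stability
\citep{li2023} and for nonparametric regression, where Transformers attain
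optimal rates in the prompt length \citep{kim2024,ching2026,seo2026}.
\citet{wakayama2025} bound the gap to the Bayes predictor for a
uniform-attention architecture and the squared loss, in terms of the total
amount of pretraining data. \citet{shi2026} show that a low-dimensional family
of H\"older regression functions leads to a dimension-free dependence on the
prompt length. A different approach, due to \citet{mroueh2023}, treats a
Transformer as a Wasserstein--Lipschitz function of the empirical measure of
its context. It requires no regression model and no particular architecture.

The closest work to ours is that of \citet{liu2026}, who follow the latter
approach. For any Lipschitz loss and any Wasserstein--Lipschitz class, their
main theorem bounds the $k$-shot excess risk of the masked and the
autoregressive empirical risk minimizers by a constant times
\begin{equation}\label{eq:old}
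T^{-1/s}+N^{-1/d}+k^{-1/d}+N^{-1}.
\end{equation}
We know of no better bound at this level of generality, and of no lower bound.
For fixed $k$, the bound \eqref{eq:old} stays away from zero however much
pretraining data is available. Moreover, the term $N^{-1/d}$ is the price of
estimating each task from its own examples, although a population of dimension
$s$ contains many nearly identical tasks. We therefore ask which terms of
\eqref{eq:old} belong to the learning problem and which belong to the two
objectives.

To answer this question, we first estimate the law of a whole prompt, in a
transport metric that controls all $k$-shot risks at once. We then train the
predictor on the estimated law. The results are the following.
\begin{itemize}
\item We replace \eqref{eq:old} by $T^{-1/s}+(TN)^{-1/(s+d)}$, uniformly in
$k<N$. No logarithm is lost if $d\ge5$ and $N\ge\log^5(eT)$, and at most
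$\sqrt{\log(eT)}$ is lost if $d\ge4$ (Theorem~\ref{thm:main}).
\item We show that no learner with values in the class can guarantee a better
rate when $k\ge\lceil s\rceil+1$ (Theorem~\ref{thm:lower}).
\item We show that the two empirical risk minimizers do suffer the term
$k^{-1/d}$. For the masked objective this happens even when the training and
test contexts have equal length (Theorem~\ref{thm:erm}).
\item We derive consequences for the allocation of a data budget, for
task-distribution shift, and for low-dimensional supports, which may be unknown
and may vary with the task (Corollaries~\ref{cor:budget}--\ref{cor:manifold}).
\end{itemize}

Several ingredients come from earlier work. Estimating a task prior through the
law of a short sample is the approach of \citet{yang2015} for VC classes.
Training on tasks drawn from a prior is the principle of prior-fitted networks
\citep{muller2022}. The low complexity of mixtures of product measures is used
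in multi-view density estimation \citep{vandermeulen2021,chhor2024}, where the
loss is $L^1$ and the number of factors is fixed. Clustering grouped data in
Wasserstein space appears in \citet{ho2017}. We also use minimum-distance
selection \citep{yatracos1985,devroye2001} and dyadic decompositions of
Lipschitz functions \citep{dudley1969}. The new step is a split by scale. Coarse
features of the prompt law are fitted directly as a mixture of products. Fine
features are taken from a dictionary obtained by pooling tasks, which plays the
role of the list in list-decodable estimation \citep{charikar2017}. This split
produces the dependence on the product $TN$.

\paragraph{Notation.}
The sets $\mathcal X\subset\mathbb R^{d_x}$ and
$\mathcal Y\subset\mathbb R^{d_y}$ are compact, with $d_x,d_y\ge1$. We put
$\cZ=\mathcal X\times\mathcal Y$ and $D=d_x+d_y$. A task is an element $\rho$ of
the set $\cP(\cZ)$ of Borel probability measures on $\cZ$, which carries the
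$1$-Wasserstein distance $W_1$. A meta-distribution is an element $\PP$ of
$\cP(\cP(\cZ))$, which carries the $1$-Wasserstein distance $\WW$ with ground
metric $W_1$. We write $\rho(\phi)=\int\phi\,d\rho$, $[n]=\{1,\dots,n\}$ and
$\Lambda=\log(eT)$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend
only on $D$, $\operatorname{diam}\cZ$ and the constants in
Assumptions~\ref{as:loss}--\ref{as:support}. They never depend on $T$, $N$ or
$k$.

\section{Statistical Model and Pretraining Objectives}\label{sec:model}

We use the model of \citet{liu2026}. Tasks $\rho_1,\dots,\rho_T$ are drawn
independently from $\PP$ and are not observed. Given the tasks, the learner
receives independent examples $\bz_{t,j}=(\bx_{t,j},\by_{t,j})\sim\rho_t$ for
$t\in[T]$ and $j\in[N]$, where $N\ge2$. It returns a member of a class $\cF$ of
predictors $f:\cP(\cZ)\times\mathcal X\to\mathcal Y$. With
$\widehat\rho^{\,k}=k^{-1}\sum_{i\le k}\delta_{\bz_i}$, the $k$-shot risk and the
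$k$-shot excess risk are
\[
R_{k,\PP}(f)=\E_{\rho\sim\PP}\,\E_{\bz_1,\dots,\bz_{k+1}\sim\rho^{\otimes(k+1)}}
\,\ell\bigl(\by_{k+1},f(\widehat\rho^{\,k},\bx_{k+1})\bigr),
\qquad
\mathcal E_{k,\PP}(f)=R_{k,\PP}(f)-\inf_{f'\in\cF}R_{k,\PP}(f').
\]

\paragraph{Masked and autoregressive objectives.}
Both objectives average the losses
$\ell(\by_{t,j},f(\widehat\rho_{t,j},\bx_{t,j}))$. In the masked objective, $j$
ranges over $[N]$ and $\widehat\rho_{t,j}$ is the empirical measure of
$(\bz_{t,i})_{i\ne j}$. In the autoregressive objective, $j$ ranges over
$\{2,\dots,N\}$ and $\widehat\rho_{t,j}$ is the empirical measure of
$(\bz_{t,i})_{i<j}$. We call the measures $\widehat\rho_{t,j}$ the \emph{training
contexts}.

\begin{assumption}[Lipschitz loss]\label{as:loss}
$|\ell(\by,\bv)-\ell(\by',\bv')|\le L_\ell(\|\by-\by'\|_2+\|\bv-\bv'\|_2)$ on
$\mathcal Y\times\mathcal Y$.
\end{assumption}

\begin{assumption}[Lipschitz predictors]\label{as:pred}
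Every $f\in\cF$ satisfies
$\|f(\rho,\bx)-f(\rho',\bx')\|_2\le L_f(W_1(\rho,\rho')+\|\bx-\bx'\|_2)$.
\end{assumption}

\begin{assumption}[Task dimension]\label{as:task}
There are $s>2$ and $A<\infty$ such that, for all $M\ge1$ and independent
$\sigma_1,\dots,\sigma_M\sim\PP$,
\[
\E\,\WW\Bigl(\PP,\frac1M\sum_{i=1}^M\delta_{\sigma_i}\Bigr)\le AM^{-1/s}.
\]
\end{assumption}

\begin{assumption}[Example dimension]\label{as:support}
There are $d>2$ and $K<\infty$ such that $\PP$-almost every task is
\emph{regular}, in the sense that for each $r\in(0,1]$ its support is covered
by at most $Kr^{-d}$ balls of radius $r$.
\end{assumption}

Assumptions~\ref{as:loss} and~\ref{as:pred} are those of \citet{liu2026}, who
verify the second for Transformers. They formulate the task dimension through
the $(1,q)$-Wasserstein dimension of \citet{chakraborty2026}, and use it only to
obtain the inequality in Assumption~\ref{as:task}. We assume that inequality
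directly. It holds, for example, when the support of $\PP$ has covering numbers
$O(r^{-s})$ (Lemma~\ref{lem:emp}). Assumption~\ref{as:support} holds
automatically with $d=d_x+d_y$ whenever $d_x+d_y\ge3$, and this is the value of
$d$ in \eqref{eq:old}. Smaller values are discussed in
Section~\ref{sec:intrinsic}.

\section{Wasserstein Bounds for the Law of a Prompt}\label{sec:prompt}

The proof of \eqref{eq:old} approximates $\PP$ in the metric $\WW$. For fixed
$N$, this cannot be done consistently in general. For instance, two laws for
the bias of a coin that have the same first $N$ moments generate identically
distributed data. We use a weaker distance, which depends only on the
observable law.

\begin{definition}[Prompt distance]
For $h:\cZ^N\to\mathbb R$, put $\PP[h]=\int\rho^{\otimes N}(h)\,d\PP(\rho)$.
Define
\[
\DD(\PP,\QQ)=\sup_h\bigl|\PP[h]-\QQ[h]\bigr|,
\]
where $h$ ranges over the functions with
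$|h(\bz_{1:N})-h(\bz'_{1:N})|\le N^{-1}\sum_{i=1}^N\|\bz_i-\bz_i'\|_2$.
\end{definition}

For such $h$, a product of optimal couplings gives
\begin{equation}\label{eq:product}
|\rho^{\otimes N}(h)-\rho'^{\otimes N}(h)|\le W_1(\rho,\rho'),
\qquad\text{and hence}\qquad \DD\le\WW .
\end{equation}
The next lemma shows that $\DD$ controls every few-shot risk, with a constant
that does not depend on $k$.

\begin{lemma}[Risk comparison]\label{lem:reduction}
Under Assumptions~\ref{as:loss} and~\ref{as:pred}, for all meta-distributions
$\PP,\QQ$, all $f\in\cF$ and all $1\le k<N$,
\[
|R_{k,\PP}(f)-R_{k,\QQ}(f)|\le L_\ell(1+2L_f)\,\DD(\PP,\QQ).
\]
\end{lemma}

See Appendix~\ref{app:reduction} for the proof. Our rates are expressed through
\[
\varepsilon_{T,N}=T^{-1/s}+(TN)^{-1/(s+d)},
\qquad
\zeta_{T,N}=\min\Biggl\{\sqrt{\frac\Lambda N},\;
\biggl(\frac{\Lambda^{d/2}}{TN^{d/2-1}}\biggr)^{1/(s+d)}\Biggr\}.
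\]

\begin{theorem}[Estimation of the prompt law]\label{thm:law}
There is a finitely supported meta-distribution $\widetilde\PP$, determined by
the data and the set $\cZ$ alone, such that
\[
\E\,\DD(\widetilde\PP,\PP)\lesssim\varepsilon_{T,N}+\zeta_{T,N}
\]
whenever Assumptions~\ref{as:task} and~\ref{as:support} hold.
\end{theorem}

The estimator divides the tasks into three batches. For a cutoff scale $r$, the
first batch is clustered, and the examples in each cluster are pooled. If
transport costs are truncated at $r$, the pooled measures approximate their
tasks with average error $\varepsilon_{T,N}+r\sqrt{\Lambda/N}$. Thus a short
index into this dictionary describes a task below scale $r$. The second batch
fits the remaining information, namely a histogram at scale $r$ for each
mixture component. Doing so one dyadic scale at a time costs
$(\Lambda r^{2-d}/T)^{1/(s+2)}$. The third batch selects $r$, and balancing the
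two terms that involve $r$ gives $\zeta_{T,N}$. The construction and its
analysis are in Appendix~\ref{app:law}.

\section{Few-Shot Excess Risk}\label{sec:fewshot}

Let $\widetilde f_k\in\cF$ satisfy
\begin{equation}\label{eq:learner}
R_{k,\widetilde\PP}(\widetilde f_k)\le\inf_{f\in\cF}R_{k,\widetilde\PP}(f)+T^{-1}.
\end{equation}
In other words, $\widetilde f_k$ is trained with the expected masked objective on
synthetic sequences of length $k+1$ drawn from $\widetilde\PP$. The same
$\widetilde\PP$ serves every loss, every class and every $k$.

\begin{theorem}[$k$-shot excess risk bound]\label{thm:main}
Under Assumptions~\ref{as:loss}--\ref{as:support}, for all $T\ge1$ and $N\ge2$,
\begin{equation}\label{eq:main}
\E\max_{1\le k<N}\mathcal E_{k,\PP}(\widetilde f_k)
\lesssim\varepsilon_{T,N}+\zeta_{T,N}.
\end{equation}
For $k=N$ the bound holds after adding $N^{-1}$. Up to a constant, the right
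side of \eqref{eq:main} is at most
\begin{enumerate}
\item[(a)] $T^{-1/s}+(TN)^{-1/(s+d)}$, if $d>4$ and $N\ge\Lambda^{d/(d-4)}$;
\item[(b)] $T^{-1/s}+\bigl(\Lambda^{d/2}/(TN)\bigr)^{1/(s+d)}$, if $d\ge4$;
\item[(c)] $T^{-1/s}+N^{-1/d}$, for every $d>2$.
\end{enumerate}
\end{theorem}

By part (c), the new bound is never of larger order than \eqref{eq:old}. For
every $d>2$ and $k<N$, it tends to zero as $T\to\infty$, even if $N$ and $k$ stay
fixed. It is also smaller in the case $k=N-1$, where \eqref{eq:old} is at its
best. If $d>4$ and $N\asymp T^\gamma$ with $0<\gamma<d/s$, the exponent of $1/T$
increases from $\gamma/d$ to $(1+\gamma)/(s+d)$. The proof is in
Appendix~\ref{app:main}.

\begin{remark}[Absence of a term in $k$]
The benchmark in $\mathcal E_{k,\PP}$ also sees only $k$ examples. Hence
Theorem~\ref{thm:main} is consistent with lower bounds that compare a predictor
with the true regression function of the test task. Removing $k^{-1/d}$ from
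\eqref{eq:old} is the simpler part of the improvement. By
Lemma~\ref{lem:reduction} and \eqref{eq:product}, it is enough to train on
prompts resampled from the empirical measure of each task. Removing $N^{-1/d}$
is what requires Theorem~\ref{thm:law}.
\end{remark}

We turn to lower bounds. In the next two theorems,
\begin{equation}\label{eq:setting}
\mathcal X=[0,1]^{d_x},\qquad\mathcal Y=[0,1]^{d_y},\qquad d=d_x+d_y\ge3,
\qquad\ell(\by,\bv)=\|\by-\bv\|_1 .
\end{equation}
Let $\mathfrak P(s,A)$ be the set of meta-distributions that satisfy
Assumption~\ref{as:task}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Assume \eqref{eq:setting} and let $s>2$. There are a constant $A=A(s,d)$ and a
class $\cF$ satisfying Assumption~\ref{as:pred} with $L_f=1$ such that, for all
$T\ge1$, $N\ge2$ and $k\ge\lceil s\rceil+1$,
\[
\inf_{\widehat f}\ \sup_{\PP\in\mathfrak P(s,A)}\E\,\mathcal E_{k,\PP}(\widehat f)
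\gtrsim T^{-1/s}+(TN)^{-1/(s+d)}.
\]
The infimum is over all learners with values in $\cF$, including randomized
ones.
\end{theorem}

Consequently, if $d\ge5$, $N\ge\Lambda^5$ and $\lceil s\rceil<k<N$, then the best
guarantee valid for all Lipschitz classes has order exactly
$T^{-1/s}+(TN)^{-1/(s+d)}$. If only $d\ge4$ and $\lceil s\rceil<k<N$, this is
true up to a factor $\sqrt\Lambda$. Appendix~\ref{app:lower} contains the proof.
The two standard objectives do not provide such a guarantee.

\begin{theorem}[Lower bound for masked and autoregressive pretraining]
\label{thm:erm}
Assume \eqref{eq:setting}. There are $c=c(d)>0$ and a task $\upsilon$ with the
following property. Let $\PP=\delta_\upsilon$ and $1\le k\le N$, and suppose that
$k\le cN$ or $k\ge\log(4TN)$. Then there is a class $\cF$, depending on
$(T,N,k)$ and satisfying Assumption~\ref{as:pred} with $L_f=1$, over which both
objectives have minimizers, and any measurable choice $f_{T,N}$ of a minimizer
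of either objective satisfies
\[
\E\,\mathcal E_{k,\PP}(f_{T,N})\gtrsim k^{-1/d}.
\]
\end{theorem}

If $\log(4TN)\le cN$, the two cases cover every $k\le N$. For
$\lceil s\rceil<k\le N$, Theorems~\ref{thm:lower} and~\ref{thm:erm} then show that
\eqref{eq:old} is the exact order of both empirical risk minimizers, in the
worst case over classes and meta-distributions. There are two causes. For small
$k$, the objectives give little or no weight to short contexts. For large $k$,
a Lipschitz predictor can memorize all training contexts. The proof is in
Appendix~\ref{app:erm}.

\citet{liu2026} also study a fixed budget $B=TN$. They obtain the bound
$B^{-1/(s+d)}+k^{-1/d}$ for the allocation $N\asymp B^{d/(s+d)}$. For the learner
\eqref{eq:learner}, that allocation is the upper end of a wide range of optimal
ones.

\begin{corollary}[Allocation of a data budget]\label{cor:budget}
Let Assumptions~\ref{as:loss}--\ref{as:support} hold with $d>4$, and let $B=TN$.
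If $k<N$ and $(\log(eB))^{d/(d-4)}\le N\le B^{d/(s+d)}$, then
$\E\,\mathcal E_{k,\PP}(\widetilde f_k)\lesssim B^{-1/(s+d)}$. In the setting of
Theorem~\ref{thm:lower}, no allocation and no learner achieve a smaller order,
and this order requires $N\lesssim B^{d/(s+d)}$.
\end{corollary}

\begin{corollary}[Task-distribution shift]\label{cor:shift}
Under Assumptions~\ref{as:loss}--\ref{as:support}, for every test
meta-distribution $\QQ$ and every $k<N$,
\[
\E\,\mathcal E_{k,\QQ}(\widetilde f_k)\lesssim
\varepsilon_{T,N}+\zeta_{T,N}+\DD(\PP,\QQ).
\]
\end{corollary}

By \eqref{eq:product}, the last term is at most the distance $\WW(\PP,\QQ)$ that
appears in the transfer bound of \citet{liu2026}. Both corollaries are proved
in Appendix~\ref{app:cors}.

\section{Intrinsic Structure and Adaptation}\label{sec:intrinsic}

When all tasks lie on one compact $C^1$ manifold of dimension
$d_{\rm int}>2$, \citet{liu2026} replace $d$ by $d_{\rm int}$ in \eqref{eq:old}.
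The estimator $\widetilde\PP$ charges a histogram only for its occupied cells.
It therefore benefits from such structure without being given the manifold.

\begin{corollary}[Intrinsic-dimensional rates]\label{cor:manifold}
Let Assumptions~\ref{as:loss}--\ref{as:task} hold. Suppose that almost every task
is supported on a union of at most $K_0$ images of $[0,1]^{d_{\rm int}}$ under
$K_0$-Lipschitz maps, where $d_{\rm int}\ge3$ and the maps may depend on the
task. Then Theorem~\ref{thm:main} holds for the same learner with
$d=d_{\rm int}$, and with constants that also depend on $K_0$.
\end{corollary}

A common compact $C^1$ manifold is a special case. Another is noiseless
regression with inputs in $[0,1]^{d_x}$, $d_x\ge3$, and uniformly Lipschitz
regression functions. There $d_{\rm int}=d_x$, even if the graphs of the
different tasks fill all of $\cZ$. The proof is in Appendix~\ref{app:cors}.

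\section{Conclusion}

The terms $N^{-1/d}$ and $k^{-1/d}$ in the known few-shot bound come from the way
the predictor is trained. Pooling examples across similar tasks, and then
training on the estimated prompt law, replaces them by $(TN)^{-1/(s+d)}$. For
$\lceil s\rceil<k<N$, the resulting rate is minimax optimal up to
$\sqrt{\log(eT)}$ when $d\ge4$, and up to a constant when $d\ge5$ and
$N\ge\log^5(eT)$.

\medskip\noindent\textbf{Limitations.}
For $2<d<4$ the upper and lower bounds do not match in general. When $d=3$, the
theorem gives $T^{-1/s}+(\Lambda^{3/2}/(T\sqrt N))^{1/(s+3)}$, which has $\sqrt N$
where the lower bound has $N$. The estimator searches exponentially large sets,
and we make no claim of computational efficiency. The lower bounds concern
worst-case Lipschitz classes and learners with values in the class. A specific
architecture, an unrestricted learner, or a value $k\le\lceil s\rceil$ may allow
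faster rates.

\appendix
\section{Technical Lemmas and Proofs}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

\begin{proof}
Let $h_f(\bz_{1:N})$ be the average of
$\ell\bigl(\by_j,f(k^{-1}\sum_{i\in I}\delta_{\bz_i},\bx_j)\bigr)$ over all pairs
$(j,I)$ with $j\in[N]$, $I\subset[N]\setminus\{j\}$ and $|I|=k$. Then
$\QQ[h_f]=R_{k,\QQ}(f)$ for every $\QQ$. When $\bz_{1:N}$ is replaced by
$\bz'_{1:N}$, the term indexed by $(j,I)$ changes by at most
\[
L_\ell(1+L_f)\|\bz_j-\bz_j'\|_2+\frac{L_\ell L_f}{k}\sum_{i\in I}\|\bz_i-\bz_i'\|_2 .
\]
A given index equals $j$ in a fraction $1/N$ of the pairs, and belongs to $I$ in
a fraction $k/N$. Hence $h_f$ changes by at most
$L_\ell(1+2L_f)N^{-1}\sum_i\|\bz_i-\bz_i'\|_2$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

\paragraph{Conventions.}
After a translation and a dilation, $\cZ\subset\Omega:=[0,1]^D$. In this
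subsection, all distances are based on the norm $|\bz|=\|\bz\|_1/D$, for which
$\Omega$ has diameter one. These changes affect only constants. Let $\cH$ be the
set of functions $h:\Omega^N\to\mathbb R$ that vanish at the origin and are
$1$-Lipschitz for $N^{-1}\sum_i|\bz_i-\bz_i'|$. For $L:\cH\to\mathbb R$, put
$\|L\|=\sup_{h\in\cH}|L(h)|$. We identify $\QQ$ with the map $h\mapsto\QQ[h]$.
Real Lipschitz functions extend from $\cZ^N$ to $\Omega^N$ with the same
constant, so $\DD(\PP,\QQ)=\|\PP-\QQ\|\le1$.

We may assume $T\ge6$, since otherwise any estimator satisfies the bound. Take
three disjoint batches of $n=\lfloor T/3\rfloor$ tasks, the first indexed by
$[n]$. Put $\bar J=\lceil\log_2T\rceil$ and $r_j=2^{-j}$ for $0\le j\le\bar J$.
Let $W^{(j)}$ be the $1$-Wasserstein distance for the metric
$\min\{|\bz-\bz'|,r_j\}$. Then $W^{(j)}\le W_1=W^{(0)}$. By
Assumptions~\ref{as:task} and~\ref{as:support}, for every $M$ there are
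deterministic regular tasks $\sigma_1,\dots,\sigma_M$ with
\begin{equation}\label{eq:centers}
\WW\Bigl(\PP,\frac1M\sum_{i=1}^M\delta_{\sigma_i}\Bigr)\lesssim M^{-1/s}.
\end{equation}
These tasks are used only in the analysis. Each selection among candidates
below uses Lemma~\ref{lem:select} of Appendix~\ref{app:helper}.

We begin with the dictionary.

\begin{lemma}[Pooling]\label{lem:pool}
For each $0\le j\le\bar J$ there are estimators $\widetilde\rho^{\,j}_t$,
$t\in[n]$, computed from the first batch, such that
\[
\E\,\frac1n\sum_{t=1}^nW^{(j)}(\widetilde\rho^{\,j}_t,\rho_t)
\lesssim\varepsilon_{T,N}+r_j\sqrt{\Lambda/N}.
\]
\end{lemma}

\begin{proof}
Split the examples of each task into a first part of size
$N_1=\lfloor N/2\rfloor$ and a second part of size $N_2=N-N_1$. For a map
$c:[n]\to[n]$, let $\rho^c_t$ be the empirical measure of the first parts of all
tasks $t'$ with $c(t')=c(t)$.

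Condition on the tasks and the first parts. We apply Lemma~\ref{lem:select} to
the set of tuples $\phi=(\phi_t)_{t\in[n]}$ of functions on $\Omega$ with
$\phi_t(0)=0$ and $|\phi_t(\bz)-\phi_t(\bz')|\le\min\{|\bz-\bz'|,r_j\}$, taking
\[
\mu(\phi)=\frac1n\sum_t\rho_t(\phi_t),\qquad
\mu_c(\phi)=\frac1n\sum_t\rho^c_t(\phi_t),\qquad
\widehat\mu(\phi)=\frac1{nN_2}\sum_t\sum_{i>N_1}\phi_t(\bz_{t,i}).
\]
Hoeffding's inequality allows $v=r_j/\sqrt{nN_2}$. There are $n^n$ maps, so we
take $w_c=n\log n\ge1$. By Kantorovich--Rubinstein duality,
$\sup_\phi|\mu_c(\phi)-\mu(\phi)|=n^{-1}\sum_tW^{(j)}(\rho^c_t,\rho_t)$. Let
$\widehat c$ be the selected map and set
$\widetilde\rho^{\,j}_t=\rho^{\widehat c}_t$. Then
\begin{equation}\label{eq:pool1}
\E\,\frac1n\sum_tW^{(j)}(\widetilde\rho^{\,j}_t,\rho_t)
\le5\,\E\min_c\frac1n\sum_tW_1(\rho^c_t,\rho_t)+12r_j\sqrt{\frac{\log n}{N_2}}.
\end{equation}

To bound the minimum, fix $M\le n$ and take the tasks in \eqref{eq:centers}. Let
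$c(t)\in[M]$ be the first index minimizing $W_1(\rho_t,\sigma_i)$, and let $b_t$
be the minimal value. By \eqref{eq:centers}, $\E b_t\lesssim M^{-1/s}$. Put
$n_i=|c^{-1}(i)|$. Given the tasks, couple each first-part example of task $t$
optimally with a draw from $\sigma_{c(t)}$, independently across examples. In
cluster $i$, the new points form an i.i.d.\ sample of size $n_iN_1$ from
$\sigma_i$. By the triangle inequality and Lemma~\ref{lem:emp}, if $c(t)=i$ then
\[
\E\bigl[W_1(\rho^c_t,\rho_t)\mid\rho_1,\dots,\rho_n\bigr]
\le b_t+\frac1{n_i}\sum_{t':\,c(t')=i}b_{t'}+C(n_iN_1)^{-1/d}.
\]
Concavity gives $\sum_{i\le M}n_i^{1-1/d}\le M^{1/d}n^{1-1/d}$. Averaging over
$t$, we obtain
\[
\E\,\frac1n\sum_tW_1(\rho^c_t,\rho_t)\lesssim M^{-1/s}+\Bigl(\frac{M}{TN}\Bigr)^{1/d}.
\]
For $M=\min\{n,\lceil(TN)^{s/(s+d)}\rceil\}$, the right side is
$\lesssim\varepsilon_{T,N}$. Inserting this in \eqref{eq:pool1} finishes the
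proof.
\end{proof}

We separate scales by randomized rounding, because it preserves Lipschitz
constants. For $j\ge1$, let $G_j=r_j\mathbb Z^D\cap\Omega$. For $\mathbf U$
uniform on $[0,1)^D$, put
$\pi_j(\bz)=r_j\lfloor\bz/r_j+\mathbf U\rfloor\in G_j$, with the floor taken in
each coordinate. Put $\pi_0(\bz)=0$. Let $S_j\rho$ be the law of $\pi_j(\bz)$ when
$\bz\sim\rho$, and let
$S_jh(\bz_{1:N})=\E\,h(\pi_j(\bz_1),\dots,\pi_j(\bz_N))$, with independent
roundings. Thus $\rho^{\otimes N}(S_jh)=(S_j\rho)^{\otimes N}(h)$, and $S_0h=0$
for $h\in\cH$.

\begin{lemma}[Rounding]\label{lem:round}
For $j\ge0$, $h\in\cH$ and $\rho,\rho'\in\cP(\Omega)$:
\begin{enumerate}
\item[(i)] $S_jh\in\cH$ and $\|h-S_jh\|_\infty\le r_j$;
\item[(ii)] $W_1(S_j\rho,S_j\rho')\le W_1(\rho,\rho')
\le W_1(S_j\rho,S_j\rho')+2W^{(j)}(\rho,\rho')$;
\item[(iii)] $S_jS_{j+1}\rho=S_j\rho$;
\item[(iv)] if $\rho$ is regular, then $S_j\rho$ has $\lesssim r_j^{-d}$ atoms.
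\end{enumerate}
\end{lemma}

\begin{proof}
The case $j=0$ is immediate, so let $j\ge1$. Each coordinate of $\pi_j(\bz)$ is
unbiased, lies within $r_j$ of the corresponding coordinate of $\bz$, and is
nondecreasing in that coordinate. Using the same $\mathbf U$ for two points
therefore gives $\E|\pi_j(\bz)-\pi_j(\bz')|=|\bz-\bz'|$. This proves (i) and the
first inequality in (ii).

Let $\phi$ be $1$-Lipschitz on $\Omega$ and put
$\psi(\bz)=\phi(\bz)-\E\phi(\pi_j(\bz))$. Then $\psi$ is $2$-Lipschitz and
$|\psi|\le r_j$, so $|\psi(\bz)-\psi(\bz')|\le2\min\{|\bz-\bz'|,r_j\}$. Since
$\rho(\phi)=(S_j\rho)(\phi)+\rho(\psi)$, duality gives the second inequality in
(ii).

For (iii), fix $\bz$. Under either rounding procedure the coordinates are
independent. Each is unbiased and takes values in the two endpoints of a
level-$j$ grid interval containing the original coordinate. These properties
determine the law. Finally, the points of a ball of radius $r_j$ can be rounded
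to only a bounded number of grid points, which gives (iv).
\end{proof}

\paragraph{Histograms.}
For $1\le j\le\bar J$, let $\mathcal Q_j$ be the set of probability measures on
$G_j$ whose masses are multiples of $1/(T|G_j|)$. We have $|G_j|\le(3T)^D$, and at
most $(T|G_j|^2)^m$ members of $\mathcal Q_j$ have exactly $m$ atoms. Define
$w(\nu)=|\supp\nu|\,\log\bigl(3T^2(3T)^{2D}\bigr)$. Then
\begin{equation}\label{eq:kraft}
\sum_{\nu\in\mathcal Q_j}e^{-w(\nu)}\le\sum_{m\ge1}(3T)^{-m}\le\frac1{2T}.
\end{equation}
Given $\rho$, round the masses of $S_j\rho$ down to multiples of $1/(T|G_j|)$, and
put the leftover mass on the first atom. Call the result
$[\rho]_j\in\mathcal Q_j$. If $\rho$ is regular, then Lemma~\ref{lem:round}(iv)
gives
\begin{equation}\label{eq:hist}
W_1([\rho]_j,S_j\rho)\le T^{-1},\qquad w([\rho]_j)\lesssim\Lambda r_j^{-d}.
\end{equation}
For the analysis, set
\[
\eta_j=\bigl(\Lambda r_j^{2-d}/T\bigr)^{1/(s+2)},\qquad
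M_j=\min\{n,\lceil\eta_j^{-s}\rceil\}.
\]
We always have $\eta_j\ge T^{-1/s}$. If $\eta_j\le1$, then also
$M_j\le2\eta_j^{-s}$, and therefore
\begin{equation}\label{eq:balance}
M_j^{-1/s}+T^{-1}+r_j\sqrt{M_j\Lambda r_j^{-d}/n}\lesssim\eta_j .
\end{equation}

For each $1\le J\le\bar J$, the prompt law splits into $J$ bands and a fine
remainder:
\begin{equation}\label{eq:split}
\PP[h]=\sum_{j=1}^JB_j(h)+F_J(h),\qquad
B_j(h)=\PP[S_jh-S_{j-1}h],\qquad F_J(h)=\PP[h-S_Jh].
\end{equation}
We estimate each piece separately.

\begin{lemma}[Bands]\label{lem:band}
For $1\le j\le\bar J$ there is an estimator $\widehat B_j$, computed from the
second batch, such that $\E\|\widehat B_j-B_j\|\lesssim\eta_j$ whenever
$\eta_j\le1$.
\end{lemma}

\begin{proof}
The candidates are the lists $\theta=(\nu_1,\dots,\nu_M)$ with $1\le M\le n$ and
$\nu_i\in\mathcal Q_j$. Put
\[
\mu_\theta(h)=\frac1M\sum_{i=1}^M\nu_i^{\otimes N}(h-S_{j-1}h),\qquad
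w_\theta=\sum_{i=1}^Mw(\nu_i).
\]
By \eqref{eq:kraft}, $\sum_\theta e^{-w_\theta}\le1$. Let $\widehat\mu(h)$ be the
average of $(S_jh-S_{j-1}h)(\bz_{t,1},\dots,\bz_{t,N})$ over the second batch.
Its $n$ terms are independent, have mean $B_j(h)$, and are bounded by $3r_j$ in
absolute value. Let $\widehat B_j$ be the candidate chosen by
Lemma~\ref{lem:select} with $v=6r_j/\sqrt n$.

By Lemma~\ref{lem:round}(iii),
$B_j(h)=\int(S_j\rho)^{\otimes N}(h-S_{j-1}h)\,d\PP(\rho)$. The function
$h-S_{j-1}h$ is $2$-Lipschitz. By \eqref{eq:product} and
Lemma~\ref{lem:round}(ii), the integrand is therefore $2$-Lipschitz in $\rho$.
Take $M=M_j$ and $\nu_i=[\sigma_i]_j$, with $\sigma_i$ as in \eqref{eq:centers}.
By \eqref{eq:centers} and \eqref{eq:hist}, this list satisfies
$\|\mu_\theta-B_j\|\lesssim M_j^{-1/s}+T^{-1}$ and
$w_\theta\lesssim M_j\Lambda r_j^{-d}$. Now apply Lemma~\ref{lem:select} and
\eqref{eq:balance}.
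\end{proof}

\begin{lemma}[Fine remainder]\label{lem:fine}
For $1\le J\le\bar J$ there is an estimator $\widehat F_J$, computed from the
first two batches, such that, whenever $\eta_J\le1$,
\[
\E\|\widehat F_J-F_J\|\lesssim\eta_J+\varepsilon_{T,N}+r_J\sqrt{\Lambda/N}.
\]
\end{lemma}

\begin{proof}
We first combine a dictionary entry and a histogram into one measure. For
$t\in[n]$ and $\nu\in\mathcal Q_J$, let $\rho_{t,\nu}$ minimize
\[
\Phi_{t,\nu}(\rho)=W^{(J)}(\rho,\widetilde\rho^{\,J}_t)+W_1(S_J\rho,\nu)
\]
over a fixed finite $T^{-1}$-net of the compact space $(\cP(\Omega),W_1)$. Since
$\Phi_{t,\nu}$ is $2$-Lipschitz, we have
$\Phi_{t,\nu}(\rho_{t,\nu})\le\Phi_{t,\nu}(\rho)+2/T$ for every $\rho$. By
Lemma~\ref{lem:round}(ii) and the triangle inequality,
\[
W_1(\rho,\rho_{t,\nu})\le2\Phi_{t,\nu}(\rho)+2\Phi_{t,\nu}(\rho_{t,\nu})
\le4\Phi_{t,\nu}(\rho)+4/T.
\]
In particular, by \eqref{eq:hist},
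\begin{equation}\label{eq:glue}
W_1\bigl(\rho_t,\rho_{t,[\rho_t]_J}\bigr)\le
4W^{(J)}(\rho_t,\widetilde\rho^{\,J}_t)+8/T.
\end{equation}

The candidates are the lists $\theta=((t_1,\nu_1),\dots,(t_M,\nu_M))$ with
$1\le M\le n$, $t_i\in[n]$ and $\nu_i\in\mathcal Q_J$. Put
\[
\mu_\theta(h)=\frac1M\sum_{i=1}^M\rho_{t_i,\nu_i}^{\otimes N}(h-S_Jh),\qquad
w_\theta=\sum_{i=1}^Mw(\nu_i).
\]
By \eqref{eq:kraft}, $\sum_\theta e^{-w_\theta}\le\sum_{M\ge1}(n/(2T))^M\le1$.
Condition on the tasks and examples of the first batch, which fixes the
candidates. Let $\widehat\mu(h)$ be the average of $h-S_Jh$ over the sequences of
the second batch. Since $\|h-S_Jh\|_\infty\le r_J$, Lemma~\ref{lem:select}
applies with $\mu=F_J$ and $v=2r_J/\sqrt n$. Let $\widehat F_J$ be the selected
candidate.

For the analysis, let $I$ be a uniformly random subset of $[n]$ of size
$M=M_J$, independent of everything else. Consider the list
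$\theta=((t,[\rho_t]_J))_{t\in I}$. Almost surely,
$w_\theta\lesssim M\Lambda r_J^{-d}$. Since $h-S_Jh$ is $2$-Lipschitz,
\eqref{eq:product} gives
\[
\|\mu_\theta-F_J\|\le2\,\WW\Bigl(\PP,\frac1M\sum_{t\in I}\delta_{\rho_t}\Bigr)
+\frac2M\sum_{t\in I}W_1\bigl(\rho_t,\rho_{t,[\rho_t]_J}\bigr).
\]
The first term has mean $\lesssim M^{-1/s}$ by Assumption~\ref{as:task}. In the
second, the average over $I$ has the same mean as the average over $[n]$. By
\eqref{eq:glue} and Lemma~\ref{lem:pool}, that mean is
$\lesssim\varepsilon_{T,N}+r_J\sqrt{\Lambda/N}$. Bound the minimum in
Lemma~\ref{lem:select} by its value at $\theta$, take expectations, and use
\eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Define the following functionals on $\cH$:
\[
L_0(h)=\frac1n\sum_{t=1}^n(\widetilde\rho^{\,0}_t)^{\otimes N}(h),\qquad
L_J=\sum_{j=1}^J\widehat B_j+\widehat F_J\quad(1\le J\le\bar J).
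\]
By \eqref{eq:product}, Assumption~\ref{as:task} and Lemma~\ref{lem:pool} with
$j=0$,
\begin{equation}\label{eq:L0}
\E\|L_0-\PP\|\lesssim\varepsilon_{T,N}+\sqrt{\Lambda/N}.
\end{equation}
Since $d>2$, the sequence $\eta_j$ increases geometrically, so
$\sum_{j\le J}\eta_j\lesssim\eta_J$. By \eqref{eq:split} and
Lemmas~\ref{lem:band} and~\ref{lem:fine}, if $J\ge1$ and $\eta_J\le1$ then
\begin{equation}\label{eq:LJ}
\E\|L_J-\PP\|\lesssim\varepsilon_{T,N}+r_J\sqrt{\Lambda/N}+\eta_J .
\end{equation}

Condition on the first two batches, and select $\widehat J\in\{0,\dots,\bar J\}$
by Lemma~\ref{lem:select}. Here $\widehat\mu(h)$ is the average of $h$ over the
third batch, $v=n^{-1/2}$ and $w_J=1+\log(\bar J+1)$. Since $s>2$, we have
$v\sqrt{w_J}\lesssim T^{-1/s}$. Finally, let $\widetilde\PP$ minimize
$\|\QQ-L_{\widehat J}\|$ over a fixed finite $T^{-1}$-net of
$(\cP(\cP(\cZ)),\WW)$ whose members are finitely supported. By
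\eqref{eq:product}, $\|\widetilde\PP-\PP\|\le2\|L_{\widehat J}-\PP\|+T^{-1}$.
Hence
\[
\E\,\DD(\widetilde\PP,\PP)\lesssim T^{-1/s}+\min_{0\le J\le\bar J}\E\|L_J-\PP\|.
\]
None of the steps that define $\widetilde\PP$ uses $s$, $A$, $d$ or $K$.

It remains to exhibit a good $J$. Put
$\xi=(\Lambda^{d/2}/(TN^{d/2-1}))^{1/(s+d)}$ and $r_*=\xi\sqrt{N/\Lambda}$. If
$r_*\ge1$, then $\zeta_{T,N}=\sqrt{\Lambda/N}$ and \eqref{eq:L0} gives the
theorem. Otherwise $\zeta_{T,N}=\xi$. Since $\Lambda\le T$,
\[
r_*^{s+d}=N^{1+s/2}\Lambda^{-s/2}T^{-1}\ge T^{-(s+d)}.
\]
Thus $J=\lceil\log_2(1/r_*)\rceil$ lies in $[\bar J]$, and $r_*/2<r_J\le r_*$. Direct
substitution gives $\Lambda r_*^{2-d}/T=\xi^{s+2}$. Therefore
$\eta_J\lesssim\xi$ and $r_J\sqrt{\Lambda/N}\le\xi$. If $\eta_J\le1$, the theorem
follows from \eqref{eq:LJ}. If $\eta_J>1$, then $\xi\gtrsim1$, and it follows
from $\DD\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

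\begin{proof}
Since $\widetilde\PP$ takes finitely many values, $\widetilde f_k$ can be chosen
measurably. By \eqref{eq:learner}, for every $\QQ$,
\begin{equation}\label{eq:plugin}
\mathcal E_{k,\QQ}(\widetilde f_k)\le
2\sup_{f\in\cF}|R_{k,\widetilde\PP}(f)-R_{k,\QQ}(f)|+T^{-1}.
\end{equation}
Take $\QQ=\PP$. Lemma~\ref{lem:reduction} and Theorem~\ref{thm:law} then give
\eqref{eq:main}. Deleting one of $N$ points moves an empirical measure by at
most $\operatorname{diam}(\cZ)/N$ in $W_1$. Hence
$|R_{N,\QQ}(f)-R_{N-1,\QQ}(f)|\lesssim N^{-1}$ for all $f$ and $\QQ$, which
settles the case $k=N$.

Parts (a) and (b) follow from
$\zeta_{T,N}^{s+d}\le\Lambda^{d/2}N^{-(d-4)/2}(TN)^{-1}$. For (c), note that
$(TN)^{-1/(s+d)}$ is a weighted geometric mean of $T^{-1/s}$ and $N^{-1/d}$. If
$N\ge\Lambda^{d/(d-2)}$, then $\zeta_{T,N}\le\sqrt{\Lambda/N}\le N^{-1/d}$.
Otherwise,
$\zeta_{T,N}\le(\Lambda^{d/2}/T)^{1/(s+d)}\lesssim\Lambda^{-1/(d-2)}\le N^{-1/d}$.
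\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Distances are Euclidean again. Both lower bounds use predictors of the form
$f(\rho,\bx)=(\varphi(\rho),0,\dots,0)$, where the \emph{score}
$\varphi:\cP(\cZ)\to[0,1/2]$ is $1$-Lipschitz. These predictors satisfy
Assumption~\ref{as:pred} with $L_f=1$. All tasks will be supported on the set
where the first label coordinate is at least $1/2$. On that set the loss equals
$\|\by\|_1-\varphi(\rho)$, so minimizing the average loss is the same as
maximizing the average score. Let $\upsilon$ be the uniform distribution on
$I_0=[3/4,1]^d$.

\begin{proof}
We use Assouad's hypercube method \citep[Chapter~2]{tsybakov2009}. A few atoms
will encode the identity of a task, and its continuous part will carry unknown
signs.

\emph{Step 1: The class.}
Let $q=\lceil s\rceil$. For $l\in[q]$ and $u\in[0,1]$, put
$p_l(u)=(u,b_l,\dots,b_l)\in\cZ$, where $b_l=\frac12+\frac l{8q}$. Let
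$I_l=p_l([0,1])$. The compact sets $I_0,\dots,I_q$ are disjoint. Let
$\mathcal G$ be the set of $1$-Lipschitz functions
$g:[0,1]^q\times I_0\to\mathbb R$ with $\int g(\bu,\bw)\,d\upsilon(\bw)=0$ for all
$\bu$. Such functions satisfy $|g|\le\operatorname{diam}I_0$. Define $\bar g$ on
$(I_0\cup\dots\cup I_q)^{q+1}$ by
\[
\bar g\bigl(p_1(u_1),\dots,p_q(u_q),\bw\bigr)=g(\bu,\bw)
\quad\text{on }I_1\times\dots\times I_q\times I_0,
\qquad\bar g=0\quad\text{elsewhere}.
\]
The sets $I_l$ are at positive distance from one another, so $\bar g$ is
Lipschitz. Extend it to $\cZ^{q+1}$, with supremum norm and Lipschitz constant
bounded in terms of $(s,d)$. For a sufficiently small $c_0=c_0(s,d)>0$, each map
\[
\varphi_g(\rho)=\tfrac14+c_0\,\rho^{\otimes(q+1)}(\bar g),\qquad g\in\mathcal G,
\]
is a score. Let $\cF$ be the class of the corresponding predictors.

\emph{Step 2: The meta-distributions.}
Let $\beta=2^{-q/s}\le1/2$ and $\epsilon=\beta^J$, where $J\ge1$ is chosen in
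Step~4. Let $\Theta\subset[0,1]^q$ be the $q$-th Cartesian power of
\[
\Bigl\{(1-\beta)\sum_{j=0}^{J-1}a_j\beta^j:\ a_j\in\{0,1\}\Bigr\}.
\]
Two of these sums whose digits first differ at position $j$ are at distance at
least $(1-2\beta)\beta^j+\beta^J\ge\epsilon$. So $\Theta$ is $\epsilon$-separated
in $\|\cdot\|_\infty$, and $|\Theta|=2^{qJ}=\epsilon^{-s}$. For $j\le J$, it splits
into $\beta^{-sj}$ sets of $\|\cdot\|_\infty$-diameter at most $\beta^j$.

Partition $I_0$ into $m=\lceil1/\epsilon\rceil^d$ congruent cubes $Q_i$. Their
side length lies in $[\epsilon/8,\epsilon/4]$. Bisect each cube by a hyperplane
orthogonal to the first axis. Let $\chi_i$ equal $+1$ on one half of $Q_i$, $-1$
on the other half, and $0$ elsewhere. For
$\omega\in\{-1,1\}^{\Theta\times[m]}$, let $\PP_\omega$ be uniform on the tasks
\[
\rho_{\theta,\omega}=\frac1{q+1}\Bigl(\sum_{l=1}^q\delta_{p_l(\theta_l)}
+\Bigl(1+\sum_{i=1}^m\omega_{\theta,i}\chi_i\Bigr)\upsilon\Bigr),
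\qquad\theta\in\Theta .
\]
All these tasks give the same mass to each $Q_i$. Hence
$W_1(\rho_{\theta,\omega},\rho_{\theta',\omega})\le\|\theta-\theta'\|_\infty+\sqrt d\,\epsilon$.
For every $j\ge0$, the support of $\PP_\omega$ is therefore covered by at most
$\beta^{-sj}$ balls of radius $(1+\sqrt d)\beta^j$; for $j>J$, use one ball per
task. By Lemma~\ref{lem:emp}, $\PP_\omega\in\mathfrak P(s,A)$ for a constant $A$
that depends only on $(s,d)$.

\emph{Step 3: The risks.}
Put $\gamma_{\theta,i}(g)=\int g(\theta,\bw)\chi_i(\bw)\,d\upsilon(\bw)$. Expand
$(\widehat\rho^{\,k})^{\otimes(q+1)}(\bar g)$ as an average over tuples of sample
indices. A tuple with a repeated index contributes zero, because the sets $I_l$
are disjoint. So the expected $k$-shot score of $g$ under $\PP_\omega$ is
\[
\frac14+\frac{\kappa}{|\Theta|}\sum_{\theta,i}\omega_{\theta,i}\gamma_{\theta,i}(g),
\qquad
\kappa=c_0\,\frac{k(k-1)\cdots(k-q)}{((q+1)k)^{q+1}} .
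\]
Since $k\ge q+1$, we have $\kappa\gtrsim1$. Since $g$ is $1$-Lipschitz and
$\upsilon(\chi_i)=0$, we have $|\gamma_{\theta,i}(g)|\le C_1\epsilon/m$ with
$C_1=C_1(d)$.

Let $\psi_i(\bw)$ be $\chi_i(\bw)$ times the distance from $\bw$ to the boundary
of the half-cube that contains it. Then $\upsilon(\psi_i)=0$, and every signed
sum $\sum_i\pm\psi_i$ is $1$-Lipschitz and bounded by $\epsilon/4$. Put
\[
g_\omega(\bu,\bw)=\frac12\sum_{\theta\in\Theta}
\Bigl(1-\frac{2\|\bu-\theta\|_\infty}{\epsilon}\Bigr)_+
\sum_{i=1}^m\omega_{\theta,i}\psi_i(\bw).
\]
At most one term of the outer sum is nonzero at any point. Thus $g_\omega$ is
$\frac14$-Lipschitz in $\bu$ and $\frac12$-Lipschitz in $\bw$, so
$g_\omega\in\mathcal G$. Moreover,
$\omega_{\theta,i}\gamma_{\theta,i}(g_\omega)=\frac12\upsilon(|\psi_i|)\ge c_1\epsilon/m$
with $c_1=c_1(d)>0$.

\emph{Step 4: Unobserved signs.}
Draw $\omega$ uniformly, and let $\widehat g\in\mathcal G$ index the output of a
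learner. Let $E_{\theta,i}$ be the event that some training task has index
$\theta$ and has an example in $Q_i$. Union bounds over tasks and over examples
give
\[
\Pr(E_{\theta,i})\le\min\{T\epsilon^s,\ TN\epsilon^{s+d}\}.
\]
Restricted to the complement of $E_{\theta,i}$, the joint law of the task indices
and the data does not change when $\omega_{\theta,i}$ is flipped. Hence
\[
\E\bigl[\omega_{\theta,i}\gamma_{\theta,i}(\widehat g)\bigr]
=\E\bigl[\omega_{\theta,i}\gamma_{\theta,i}(\widehat g)\mathbf 1_{E_{\theta,i}}\bigr]
\le\frac{C_1\epsilon}{m}\Pr(E_{\theta,i}).
\]
Let $c_2=\min\{\beta,c_1/(2C_1)\}$, and let $J$ be the least integer with
$\beta^J\le c_2\max\{T^{-1/s},(TN)^{-1/(s+d)}\}$. Then $J\ge1$,
$\epsilon\asymp\varepsilon_{T,N}$ and $\Pr(E_{\theta,i})\le c_2$. Comparing
$\widehat g$ with $g_\omega$, the expected excess risk averaged over $\omega$ is at
least $\kappa(c_1-C_1c_2)\epsilon\gtrsim\varepsilon_{T,N}$.
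\end{proof}

\subsection{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

\begin{proof}
We use scores and the task $\upsilon$ as in Appendix~\ref{app:lower}. Let
$a=c_3k^{-1/d}$, where $c_3=c_3(d)\in(0,1/4]$ is so small that any union of $k$
balls of radius $8a$ has $\upsilon$-mass at most $(2e)^{-2}$. For a nonempty
finite set $\mathcal A\subset\cP(\cZ)$, define the score
\[
\varphi_{\mathcal A}(\rho)=\Bigl(2a-\min_{\mu\in\mathcal A}W_1(\rho,\mu)\Bigr)_+ .
\]

\emph{Case 1: $k\le cN$.}
Let $\cF$ consist of two scores, the constant $a$ and $\varphi_{\{\upsilon\}}$.
Every measure with at most $k$ atoms is at $W_1$-distance at least
$8a(1-(2e)^{-2})>2a$ from $\upsilon$. So $\varphi_{\{\upsilon\}}$ vanishes on every
$k$-shot context, and its excess risk is $a$.

Let $\Delta$ be the average $W_1$-distance from the training contexts to
$\upsilon$. By Lemma~\ref{lem:emp} and the bound
$\sum_{j<N}j^{-1/d}\lesssim N^{1-1/d}$, both objectives have
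$\E\Delta\le C_2N^{-1/d}$ with $C_2=C_2(d)$. For $c=(c_3/(2C_2))^d$, this is at
most $a/2$. By Markov's inequality, $\Delta<a$ with probability at least $1/2$.
On this event, the average training score of $\varphi_{\{\upsilon\}}$ is at least
$2a-\Delta>a$, so $\varphi_{\{\upsilon\}}$ is selected. The expected excess risk is
therefore at least $a/2$.

\emph{Case 2: $k\ge\log(4TN)$.}
We first show that, for every fixed $\mu$ and a $k$-shot context drawn from
$\upsilon$,
\begin{equation}\label{eq:smallball}
\Pr\bigl(W_1(\widehat\rho^{\,k},\mu)<2a\bigr)\le e^{-k}.
\end{equation}
If the event is nonempty, fix a measure $\mu'$ with at most $k$ atoms and
$W_1(\mu',\mu)<2a$. On the event we have $W_1(\widehat\rho^{\,k},\mu')<4a$. So at
least $k/2$ sample points lie within $8a$ of $\supp\mu'$. This has probability
at most $2^k(2e)^{-k}=e^{-k}$, which proves \eqref{eq:smallball}.

Let $\cF$ consist of the constant score $a$ and all $\varphi_{\mathcal A}$ with
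$|\mathcal A|\le TN$. If $\mathcal A$ is the set of training contexts, the
average training score equals $2a$, the largest possible value. Hence minimizers
exist, and none of them is the constant $a$. By \eqref{eq:smallball}, each
$\varphi_{\mathcal A}$ in the class has expected $k$-shot score at most
$2aTNe^{-k}\le a/2$. So every minimizer has excess risk at least $a/2$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:budget}--\ref{cor:manifold}}
\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
We have $\varepsilon_{T,N}=(N/B)^{1/s}+B^{-1/(s+d)}$ and $\Lambda\le\log(eB)$. The
first term is at most the second exactly when $N\le B^{d/(s+d)}$. Apply
Theorem~\ref{thm:main}(a) for the upper bound and Theorem~\ref{thm:lower} for
the remaining claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Combine \eqref{eq:plugin}, Lemma~\ref{lem:reduction} and Theorem~\ref{thm:law}
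with the inequality
$\DD(\widetilde\PP,\QQ)\le\DD(\widetilde\PP,\PP)+\DD(\PP,\QQ)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
A $K_0$-Lipschitz map sends an $(r/K_0)$-net of $[0,1]^{d_{\rm int}}$ to an $r$-net
of its image. So Assumption~\ref{as:support} holds with $d=d_{\rm int}$ and a
constant $K$ that depends only on $K_0$ and $d_{\rm int}$. The learner does not
depend on $d$ or $K$, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Auxiliary Wasserstein and Selection Inequalities}\label{app:helper}

The first lemma goes back to \citet{dudley1969}. It follows from the case $p=1$
of Corollary~1.2 in \citet{boissard2014}.

\begin{lemma}[Empirical Wasserstein rate]\label{lem:emp}
Let $E$ be a compact metric space of diameter at most $R$. Suppose that for some
$\alpha>2$ and all $r\in(0,1]$ it is covered by at most $Kr^{-\alpha}$ balls of
radius $r$. If $\widehat\mu^{\,m}$ is the empirical measure of $m$ independent
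draws from $\mu\in\cP(E)$, then
$\E W_1(\widehat\mu^{\,m},\mu)\le C(R,K,\alpha)\,m^{-1/\alpha}$.
\end{lemma}

The second lemma is a form of the minimum-distance method
\citep{yatracos1985,devroye2001}, with penalized pairwise comparisons in the
manner of \citet{goldenshluger2011}. We include a proof of the version used
here.

\begin{lemma}[Penalized selection]\label{lem:select}
Let $\mathcal G$ be a set, and let $\|\cdot\|$ be the supremum norm on bounded
functions $\mathcal G\to\mathbb R$. Let $\mu$ be an unknown bounded function.
Suppose that one observes a random function $\widehat\mu$ such that, for a known
$v>0$,
\[
\Pr\bigl(|\widehat\mu(g)-\mu(g)|>vx\bigr)\le2e^{-x^2}
\qquad\text{for all }g\in\mathcal G\text{ and }x>0.
\]
Let $(\mu_\theta)$ be a known finite family of bounded functions, with weights
$w_\theta\ge1$ such that $\sum_\theta e^{-w_\theta}\le1$. Then there is a choice
$\widehat\theta$, determined by $\widehat\mu$, with
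\[
\E\|\mu_{\widehat\theta}-\mu\|\le
\min_\theta\bigl\{5\|\mu_\theta-\mu\|+12v\sqrt{w_\theta}\bigr\}.
\]
\end{lemma}

By Hoeffding's inequality, the hypothesis holds with $v=b/\sqrt m$ if
$\widehat\mu(g)$ has mean $\mu(g)$ and is an average of $m$ independent variables,
each confined to an interval of length $b$.

\begin{proof}
For each pair $\theta,\theta'$, choose $g_{\theta\theta'}=g_{\theta'\theta}$ with
$|(\mu_\theta-\mu_{\theta'})(g_{\theta\theta'})|\ge\frac12\|\mu_\theta-\mu_{\theta'}\|$.
Let $\widehat\theta$ minimize
\[
\Gamma(\theta)=\max_{\theta'}\bigl\{|(\mu_\theta-\widehat\mu)(g_{\theta\theta'})|
-v\sqrt{w_{\theta'}}\bigr\}+v\sqrt{w_\theta}.
\]
Keep only the term indexed by $\theta'$ in $\Gamma(\theta)$, and only the term
indexed by $\theta$ in $\Gamma(\theta')$. The penalties cancel, and we get
$\Gamma(\theta)+\Gamma(\theta')\ge\frac12\|\mu_\theta-\mu_{\theta'}\|$. Hence
$\|\mu_{\widehat\theta}-\mu_\theta\|\le4\Gamma(\theta)$ for every $\theta$.

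Fix $\theta$ and put
$\Xi=\max_{\theta'}\bigl(|(\widehat\mu-\mu)(g_{\theta\theta'})|-v\sqrt{w_{\theta'}}\bigr)_+$.
A union bound gives
$\Pr(\Xi>vx)\le\sum_{\theta'}2e^{-x^2-w_{\theta'}}\le2e^{-x^2}$, so $\E\Xi\le2v$.
Also, $\Gamma(\theta)\le\|\mu_\theta-\mu\|+\Xi+v\sqrt{w_\theta}$. Therefore
\[
\E\|\mu_{\widehat\theta}-\mu\|\le5\|\mu_\theta-\mu\|+8v+4v\sqrt{w_\theta},
\]
and the claim follows from $w_\theta\ge1$.
\end{proof}

In every application above, $\mathcal G$ is separable in the uniform norm and
the candidates are continuous on it. We take $g_{\theta\theta'}$ to be the first
admissible member of a fixed dense sequence, and break ties by index. The
selections are then measurable, also when the candidates depend on earlier
data.

\begin{thebibliography}{99}

\bibitem[Boissard and Le~Gouic(2014)]{boissard2014}
E.~Boissard and T.~Le~Gouic. On the mean speed of convergence of empirical and
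occupation measures in Wasserstein distance. \emph{Ann. Inst. H. Poincar\'e
Probab. Statist.}, 50(2):539--563, 2014.

\bibitem[Brown et~al.(2020)]{brown2020}
T.~Brown et al. Language models are few-shot learners. In \emph{NeurIPS}, 2020.

\bibitem[Chakraborty et~al.(2026)]{chakraborty2026}
S.~Chakraborty, Q.~Berthet, and P.~L. Bartlett. Generalization properties of
score-matching diffusion models for intrinsically low-dimensional data.
arXiv:2603.03700, 2026.

\bibitem[Charikar et~al.(2017)]{charikar2017}
M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In
\emph{STOC}, 2017.

\bibitem[Chhor et~al.(2024)]{chhor2024}
J.~Chhor, O.~Klopp, and A.~Tsybakov. Generalized multi-view model: Adaptive
density estimation under low-rank constraints. arXiv:2404.17209, 2024.

\bibitem[Ching et~al.(2026)]{ching2026}
M.~Ching, I.~Popescu, N.~Smith, T.~Ma, W.~G. Underwood, and R.~J. Samworth.
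Efficient and minimax-optimal in-context nonparametric regression with
transformers. arXiv:2601.15014, 2026.

\bibitem[Devroye and Lugosi(2001)]{devroye2001}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}.
Springer, 2001.

\bibitem[Dudley(1969)]{dudley1969}
R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann.
Math. Statist.}, 40(1):40--50, 1969.

\bibitem[Goldenshluger and Lepski(2011)]{goldenshluger2011}
A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density
estimation: Oracle inequalities and adaptive minimax optimality. \emph{Ann.
Statist.}, 39(3):1608--1632, 2011.

\bibitem[Ho et~al.(2017)]{ho2017}
N.~Ho, X.~Nguyen, M.~Yurochkin, H.~H. Bui, V.~Huynh, and D.~Phung. Multilevel
clustering via Wasserstein means. In \emph{ICML}, 2017.

\bibitem[Kim et~al.(2024)]{kim2024}
J.~Kim, T.~Nakamaki, and T.~Suzuki. Transformers are minimax optimal
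nonparametric in-context learners. In \emph{NeurIPS}, 2024.

\bibitem[Li et~al.(2023)]{li2023}
Y.~Li, M.~E. Ildiz, D.~Papailiopoulos, and S.~Oymak. Transformers as
algorithms: Generalization and stability in in-context learning. In
\emph{ICML}, 2023.

\bibitem[Liu et~al.(2026)]{liu2026}
C.~Liu, C.~Xie, F.~Tan, Y.~Zeng, and L.~Zhu. A unified framework for in-context
learning with causal and masked language models. arXiv:2607.04081, 2026.

\bibitem[Mroueh(2023)]{mroueh2023}
Y.~Mroueh. Towards a statistical theory of learning to learn in-context with
transformers. In \emph{NeurIPS Workshop on Optimal Transport and Machine
Learning}, 2023.

\bibitem[M\"uller et~al.(2022)]{muller2022}
S.~M\"uller, N.~Hollmann, S.~Pineda Arango, J.~Grabocka, and F.~Hutter.
Transformers can do Bayesian inference. In \emph{ICLR}, 2022.

\bibitem[Seo and Kim(2026)]{seo2026}
J.~Seo and J.~Kim. Nonparametric in-context learning under growing geometric
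complexity: Minimax optimality and local geometry-adaptivity of transformers.
arXiv:2609.31458, 2026.

\bibitem[Shi et~al.(2026)]{shi2026}
Z.~Shi, R.~Lai, A.~Cloninger, and W.~Liao. Transformers as cross-task learners:
Shared structure drives sample efficiency in in-context learning.
arXiv:2609.29060, 2026.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vandermeulen and Ledent(2021)]{vandermeulen2021}
R.~A. Vandermeulen and A.~Ledent. Beyond smoothness: Incorporating low-rank
analysis into nonparametric density estimation. In \emph{NeurIPS}, 2021.

\bibitem[Wakayama and Suzuki(2025)]{wakayama2025}
T.~Wakayama and T.~Suzuki. In-context learning is provably Bayesian inference:
A generalization theory for meta-learning. arXiv:2510.10981, 2025.

\bibitem[Yang et~al.(2015)]{yang2015}
L.~Yang, S.~Hanneke, and J.~Carbonell. Bounds on the minimax rate for
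estimating a prior over a VC class from independent learning tasks. In
\emph{ALT}, 2015.

\bibitem[Yatracos(1985)]{yatracos1985}
Y.~G. Yatracos. Rates of convergence of minimum distance estimators and
Kolmogorov's entropy. \emph{Ann. Statist.}, 13(2):768--774, 1985.

\end{thebibliography}
\end{document}
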